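# Mixed Graphical Models from Unmatched Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed graphical models link variables of different types, and are fitted to samples in which all types are measured together. We show that such matched samples are often unnecessary. We consider pairwise models with two known types and linear sufficient statistics. Either one type is finite and the other unbounded, or both are nonnegative and unbounded, with repulsive cross edges and an integrability condition. The two marginal laws then determine the joint law up to finitely many alternatives, and uniquely for almost all node parameters of one type.

We give polynomial-time estimators when one type is binary and the other is unbounded with exponential tails, assuming bounded degree, bounded parameters and edge weights bounded away from zero. They need neither incoherence nor correlation decay. With $p$ nodes, $O(\log p)$ samples of the unbounded type alone recover its own graph. Under either of two nondegeneracy conditions on the cross weights, they recover the entire network up to the names and signs of the binary nodes. When the binary node parameters are random, polynomially many unmatched samples recover all cross edges, with names, without those conditions. For Poisson-Ising models with such parameters and separated weights, the worst-case sample size is $p^{4+o(1)}$.

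## 1 Introduction

Mixed graphical models describe dependence among counts, continuous measurements and binary indicators. Building on Besag (1974) and Lauritzen and Wermuth (1989), Yang et al. (2014) constructed them from node-conditional exponential families and studied the two-type, or *Manichean*, case in detail. A main use of these models is to find edges *between* types, for instance between mutations and expression counts. Existing estimators (Yang et al., 2014; Chen et al., 2015) regress each variable on the others, so both types must be measured on the same subjects. Such data may not exist. Single-cell assays often destroy the cell, and different studies of one population often measure different things.

Suppose that we have one sample of each type, with no subject in common. Two questions arise: (1) Do the two marginal laws determine the edges between the types? (2) If so, can these edges be learned in high dimensions? For two Gaussian blocks the answer to the first question is no, which is the classical obstacle in statistical matching (D'Orazio et al., 2006). We show that mixed types behave differently. In the marginal log-density of an unbounded type, its own edges contribute a quadratic term, while a finite type contributes a term of linear growth. The two can be separated, and the second reveals the distribution of the field exerted by the unobserved type.

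Three lines of work are related. First, graph quilting (Vinci et al., 2019; Chang et al., 2023) and the method of Keret et al. (2026) infer edges between variables never observed together, by combining observed blocks under structural conditions. Our two blocks are disjoint, and our identifiability theorem allows every graph. Second, Sturma et al. (2023) identify linear latent models from unpaired domains, assuming mixing matrices of full column rank. We borrow their idea of matching variables through their distributions, which also underlies unlinked regression (Azadkia and Balabdaoui, 2024). Third, the unobserved type may be viewed as latent. Guarantees for latent graphical models use low rank and incoherence (Chandrasekaran et al., 2012), tree-like structure and correlation decay (Anandkumar and Valluvan, 2013), or ferromagnetism and bounded Markov blankets (Bresler et al., 2019). The last paper also shows that general binary models are as hard to learn as sparse parities with noise. Kivva et al. (2021) recover dependent discrete latent variables from a mixture oracle, but exclude edges between observed variables. We allow edges within both types, so the Markov graph of the observed type can be complete.

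Our contributions are: (1) an identifiability theorem for the two classes of Section 2; (2) a convex node-wise estimator of the within-type graph that tolerates an unobserved, interacting binary network; (3) polynomial-time recovery of the cross edges and, under nondegeneracy, of the whole network; (4) matching exponents for the cost of unmatched samples in Poisson-Ising models. Items (2)–(4) assume the sparsity and tail conditions of Section 3. Proofs are in the appendix.

## 2 Manichean Models and Their Marginals

Let $Y=(Y_r)$ and $Z=(Z_j)$ have $p_Y$ and $p_Z$ coordinates, and put $p=p_Y+p_Z$. The Manichean model with linear sufficient statistics is

$$P(y,z)\propto \exp\Big\{b^\top y+\tfrac12y^\top\Theta y+y^\top Wz+a^\top z+\tfrac12z^\top Jz\Big\}\prod_r h(y_r)\prod_j h_Z(z_j).\tag{1}$$

The matrices $\Theta$ and $J$ are symmetric with zero diagonal. The nonzero entries of $\Theta$, $W$ and $J$ give the edge sets $E_Y$, $E_{YZ}$ and $E_Z$. We write $\Theta_r$ and $J_j$ for rows, viewed as vectors, and $w_j$ for the columns of $W$.

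A type is *finite* if its domain is a finite set of at least two reals. It is *infinite* if its domain is $\mathbb R$, $(0,\infty)$ or $\mathbb N=\{0,1,\dots\}$, and *one-sided* in the last two cases. Densities and integrals are with respect to Lebesgue or counting measure. The base functions $h,h_Z$ are known, positive and continuous on their domains, and zero elsewhere. Put

$$f(y)=e^{y^\top\Theta y/2}\prod_rh(y_r),\qquad \xi=b+WZ.$$

Then $P(y\mid Z)\propto f(y)e^{y^\top\xi}$, and we call $\xi$ the *field*. For fixed types and dimensions, we consider two classes of normalizable models.

- **(F)** $Y$ is of infinite type and $Z$ is of finite type.
- **(O)** Both types are one-sided, $W\le0$ entrywise, and $\int f(y)e^{b^\top y}dy<\infty$.

**Theorem 1.** *The following hold in each of the classes (F) and (O).*

*(i) Every model shares its pair of marginals $(P_Y,P_Z)$ with at most finitely many other models of the class, and these have the same $\Theta$.*

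*(ii) Fix any $(b,\Theta,W,J)$. For Lebesgue-almost every $a$ for which the model is in the class, no other model of the class has the same marginals.*

No sparsity or rank condition is needed, and the edge weights need not be generic. Exceptions in (ii) are unavoidable, since two exchangeable coordinates of $Z$ can be swapped.

**Example: Gaussian-Ising and Poisson-Ising.** These models are in (F), as is the exponential-Ising model.

**Example: Exponential-Poisson.** Normalizability forces $W\le0$ (Chen et al., 2015). Taking $Z$ to be the counts and setting $z=0$ gives the integral condition, so these models are in (O). Gaussian nodes cannot be adjacent to Poisson or exponential nodes (Yang et al., 2014; Chen et al., 2015). Among these four families, Theorem 1 therefore covers every pair of distinct types that can interact.

**Example: Gaussian-Gaussian and Ising-Ising.** Here the conclusion fails. In the Gaussian case, reflecting $Z$ about its mean preserves both marginals and replaces $W$ by $-W$. An Ising model with one node in each block has three parameters, while its marginals have two.

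## 3 Learning from Unmatched Samples

From now on $Y$ is of infinite type and $Z\in\{-1,1\}^{p_Z}$. We observe $n$ independent draws of $Y$ and, where stated, $n$ separate draws of $Z$. We assume throughout:

- **(C1)** Every node has at most $d$ neighbors. All parameters lie in $[-\beta,\beta]$, and nonzero edge weights have absolute value at least $\alpha$.
- **(C2)** $\mathbb Ee^{|Y_r|/B}\le B$ for all $r$, and $h(y)\le Be^{B|y|}h(y+1)$ on the domain.

For Poisson-Ising models, (C2) follows from (C1). Indeed $\Theta\le 0$, so $Y_r$ is dominated by a Poisson variable of mean $e^{(d+1)\beta}$. For Gaussian-Ising models with $h(y)=e^{-y^2/2}$, it holds when $\max_r\|\Theta_r\|_1$ is bounded below one. Negative binomial and exponential base functions also satisfy the condition on $h$.

The estimators know $h,d,\alpha,\beta,B$, and $\gamma$ where it appears below. Constants $c,C>0$ depend only on these and may change from line to line. We take $\varepsilon,\delta\in(0,1/2)$ and put $\rho=(d+1)\beta$. Estimates with error less than $\alpha/2$ give exact edge sets by thresholding.

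Our estimators rest on a change of variables, familiar for a single Poisson variable from Robbins (1956).

**Lemma 1.** *For $k\in\mathbb N^{p_Y}$, let*

$$R_k(y)=\frac{f(y-k)}{f(y)}=e^{-k^\top\Theta y+k^\top\Theta k/2}\prod_r\frac{h(y_r-k_r)}{h(y_r)}.$$

*For every bounded or nonnegative $\phi$,*

$$\mathbb E\big[\phi(Y-k)R_k(Y)\big]=\mathbb E\big[\phi(Y)e^{k^\top\xi}\big].\tag{2}$$

Thus, once $\Theta$ is known, moments of the unobserved field are averages of local functions of $Y$.

### 3.1 Edges within the infinite type

Ordinary node-wise regression is confounded by $Z$. We instead contrast samples with $Y_r\in I=[1,2)$ against samples with $Y_r\in I+N$, for a large integer $N$. Up to an intercept, the log-odds between the two groups is $N\Theta_r^\top Y$ plus a confounding term that does not grow with $N$.

Let $\bar Y$ be $Y$ with its coordinates clipped to $[-M,M]$. Let $\psi(t)=e^{-t}$ for $t\ge-N^2$, continued to the left by its tangent line. For $\theta$ with $\theta_r=0$, put $\ell=N(\theta^\top\bar Y+s)$. With $\widehat{\mathbb E}$ denoting the sample mean, we solve the convex program

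$$\min_{\|\theta\|_1+|s|\le\rho}\ \widehat{\mathbb E}\Big[\mathbf 1\{Y_r\in I\}\,\ell+\mathbf 1\{Y_r-N\in I\}\frac{h(Y_r-N)}{h(Y_r)}\,\psi(\ell)\Big].\tag{3}$$

The loss is related to interaction screening (Vuffray et al., 2016) and to likelihood-ratio estimation (Nguyen et al., 2010). The large shift is what controls the confounding.

**Theorem 2.** *Assume (C1) and (C2). For every $\varepsilon$ there are constants $N,M,C_\varepsilon$, independent of $p$, with the following property. If $n\ge C_\varepsilon\log(p/\delta)$, then with probability at least $1-\delta$, for every $r$, each feasible point whose objective is within $1$ of the minimum in (3) satisfies $\|\theta-\Theta_r\|_\infty\le\varepsilon$. Such points can be found for all $r$ in time $C_\varepsilon np^2\log p$.*

### 3.2 Edges between the types

We next estimate the law of $\xi_r$ from the $Y$ sample, and search the $Z$ sample for a sparse affine function with the same law. Define

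$$\kappa=\min|P_Z(E)-P_Z(E')|,$$

where $E\ne E'$ range over events that each depend on at most $d$ coordinates of $Z$.

**Theorem 3.** *Assume (C1) and (C2).*

*(i) Suppose $\kappa>0$. From $n\ge(2/(\kappa\varepsilon))^{C}\log(p/\delta)$ unmatched samples of each type, one can estimate $b$, $\Theta$ and $W$ entrywise within $\varepsilon$, with probability at least $1-\delta$, in time $p^{d+1}n^{C}$.*

*(ii) Fix $(b,\Theta,W,J)$ such that (C1) and (C2) hold for all $a\in[-\beta,\beta]^{p_Z}$. Draw the $a_j$ independently from densities on $[-\beta,\beta]$ bounded by $B$. Then $\kappa\ge(\delta/p)^C$ with probability at least $1-\delta$.*

For random node parameters, the conditional law of $Y$ given $Z$ is therefore learnable with polynomial time and sample size. Equal weights, repeated columns and zero columns of $W$ are all allowed. This theorem does not estimate $J$.

### 3.3 The entire network

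Under either of the following conditions, the $Y$ sample alone reveals everything except the names and signs of the binary nodes.

- **(S)** $W$ has no zero column. For each $r$, distinct configurations of the $Z$-neighbors of $r$ give values of $\xi_r$ at least $\gamma$ apart.
- **(R)** Every set of at most three columns of $W$ has least singular value at least $\gamma$.

Condition (S) is a quantitative form of a nondegeneracy assumption of Kivva et al. (2021). Condition (R) permits equal weights, and does not require $\xi$ to determine $Z$. Both permit $p_Z>p_Y$.

**Theorem 4.** *Assume (C1), (C2), and (S) or (R). From samples of $Y$ alone, with probability at least $1-\delta$, one can find $p_Z$ and estimate $(b,\Theta,W,a,J)$ entrywise within $\varepsilon$, up to a permutation and sign changes of the coordinates of $Z$.*

*(i) Under (S), this takes $n=C\varepsilon^{-2}\log(p/\delta)$ samples and time $\varepsilon^{-C}p^2\log^2(p/\delta)$.*

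*(ii) Under (R), this takes $n=C_\varepsilon\log(p/\delta)$ samples and time $C_\varepsilon np^{2d+2}$.*

**Example: three cannot be replaced by two in (R).** Take $a=0$, and let $W$ have the pairwise independent columns $(1,0)$, $(1,1)$, $(0,1)$, $(-1,1)$. Then $Wz$ takes twelve values, which form six antipodal pairs. The law of $Y$ depends on $J$ only through the relative masses that $e^{z^\top Jz/2}$ gives to these pairs. These have five degrees of freedom and $J$ has six, so a continuum of matrices $J$ can give the same $P_Y$.

## 4 The Cost of Unmatched Samples

By Theorem 4, the network up to names costs $O(\log p)$ samples, as it would with matched data. The names can cost much more.

**Corollary 1.** *In the setting of Theorem 3(ii), assume (S). Assume also that $\max_r\mathbb Ee^{s|Y_r|}\le B_s<\infty$ for every $s$ and $a$, as holds for Poisson-Ising models. For each $\zeta>0$, $n\ge C_\zeta(p^2/\delta)^{2+\zeta}$ unmatched samples of each type recover $E_Y$, $E_{YZ}$ and $E_Z$, with names, with probability at least $1-2\delta$. Here $C_\zeta$ also depends on the constants $B_s$.*

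**Proposition 1.** *Consider the Poisson-Ising model with $p_Y=p_Z\ge2$, $b=0$ and $\Theta=J=0$. Let $W$ be a uniformly random permutation matrix, and let the $a_j$ be independent and uniform on $[0,1]$. Given $n\le cp^4$ unmatched samples of each type, every estimator of $E_{YZ}$ errs with probability at least $1/3$.*

These models satisfy (S), so the exponent four is sharp.

Our results concern the dependence on $p$ and $\varepsilon$. The other constants are large, and some come from compactness arguments. The results also rely on knowing $h$, and they do not cover two finite types, such as the truncated Poisson-Ising model.

## Appendix

### A Proof of Theorem 1

Primes mark a second model of the class with the same marginals.

**The law of $Y$ determines $\Theta$ and the law of $\xi$.** Let $g(z)=e^{a^\top z+z^\top Jz/2}\prod_jh_Z(z_j)$. Let $\nu$ be the image of $g(z)dz$ under $z\mapsto b+Wz$, divided by the normalizing constant of (1). Then

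$$P_Y(y)=f(y)m(y),\qquad m(y)=\int e^{y^\top u}\nu(du).$$

The function $m$ is finite and continuous on the domain of $Y$. This is clear in (F). In (O), $e^{-b^\top y}m(y)$ is nonincreasing and finite almost everywhere, hence everywhere on the domain, and dominated convergence gives continuity.

Let $v$ have positive integer entries. Then $\log m(kv)=O(k)$ as $k\to\infty$. The upper bound holds because the support of $\nu$ is bounded above. The lower bound follows by restricting $\nu$ to a bounded set. Since $fm=f'm'$, we get $k^2v^\top(\Theta-\Theta')v=O(k)$ for every such $v$. Hence $\Theta=\Theta'$ and $m=m'$.

The values $m(v)$ are the moments of the image of $e^{\sum_r u_r}\nu(du)$ under $u\mapsto(e^{u_r})_r$. This is a finite measure of bounded support, so $\nu=\nu'$. The law of $\xi$ is $F(u)\nu(du)$, where $F(u)=\int f(y)e^{y^\top u}dy$. Therefore, under the common law of $Z$,

$$b+WZ\overset{d}{=}b'+W'Z.\tag{4}$$

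**Class (F).** By (4), the map $z\mapsto b'+W'z$ sends the finite domain into a fixed finite set. This leaves finitely many pairs $(b',W')$. Each determines $P'(y\mid z)$, and with $P_Z$ the joint law. This proves (i).

For (ii), write $P_Z(z)\propto\pi(z)e^{a^\top z}$, where $\pi>0$ does not depend on $a$. For distinct sets $E,E'$ of configurations, $\sum_z(\mathbf 1_E-\mathbf 1_{E'})(z)\pi(z)e^{a^\top z}$ is a nonzero analytic function of $a$. So for almost every $a$, distinct sets have distinct probabilities. Then (4) gives $\{z:b+Wz=u\}=\{z:b'+W'z=u\}$ for all $u$, and $(b',W')=(b,W)$.

**Class (O).** The first step also applies with the types exchanged. It gives $J=J'$ and $a+W^\top Y\overset d=a'+W'^\top Y$. Coordinatewise essential suprema give $b=b'$ and $a=a'$.

Comparing supports shows that $W$ and $W'$ have the same row space, and that their columns generate the same cone $\mathcal K$. Thus $W'=TW$ for a linear automorphism $T$ of the range of $W$ with $T\mathcal K=\mathcal K$. The cone is polyhedral and lies in the negative orthant. So $T$ permutes its extreme rays, each ray contains a column of $W$, and these columns span the range.

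We have $P_Z(z)\propto g(z)F(b+Wz)$. On $v\le0$, the function $F(b+v)$ is finite, continuous and strictly decreasing along rays. Equality of the $Z$ marginals shows that $F(b+TWz)/F(b+Wz)$ is constant on the closure of the domain. At $z=0$ the constant is one. Hence $F(b+Tw_j)=F(b+w_j)$ for every $j$.

It follows that the permutation of the rays determines $T$. So $T$ lies in a finite set depending only on $(b,\Theta,W)$, which proves (i).

The admissible vectors $a$ form a convex set, whose boundary is null. On its interior, $a\mapsto\mathbb EZ$ is analytic with nonsingular Jacobian $\operatorname{Cov}(Z)$. For each $T$ other than the identity, the equation $TW\mathbb EZ=W\mathbb EZ$ therefore holds only on a null set. By (4), this proves (ii). ∎

### B Preliminaries

**Proof of Lemma 1.** For each $z$, the left side of (2) integrates $\phi(y-k)f(y-k)e^{y^\top\xi}$ over the domain of $Y$. Adding $k$ maps this domain into itself. Substituting $y+k$ for $y$ gives the right side. ∎

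Write $\partial v$ for the set of $Y$-neighbors of a node $v$. Put $K=2^d$ and $\varepsilon_n=\sqrt{\log(p/\delta)/n}$. Each $\xi_r$ takes at most $K$ values, all in $[-\rho,\rho]$.

**Lemma 2.** *For each $L$ there is $c_L>0$ such that the following hold.*

*(a) Prescribe the values of at most $L$ nodes: a sign for a $Z$-node, and an interval $[k,k+1)$ with integer $1\le k\le L$ for a $Y$-node. This event has probability at least $c_L$.*

*(b) If the coordinates of $y$ in $\{t\}\cup\partial t$ lie in $I$, then $P(y+ke_t,z)\ge c_LP(y,z)$ for integers $0\le k\le L$.*

*Proof.* Part (b) follows directly from (1). For (a), let $S$ be the set of prescribed nodes. By (C2), there is a constant $M\ge L+1$ such that, with probability at least $1/2$, all $Y$-nodes in or adjacent to $S$ lie in $[-M,M]$. Call this event $\mathcal B$.

Condition on values outside $S$ that are compatible with $\mathcal B$. On $\mathcal B$, the conditional density is proportional to the product of the base functions times a factor bounded above and below. Since $\int_{-M}^Mh<\infty$, the prescribed event has conditional probability at least a constant times that of $\mathcal B$. Now average. ∎

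We use two standard uniform bounds. Sample means of bounded summands deviate from their expectations by $O(\varepsilon_n)$, uniformly over the parameter, in either of these cases:

- The summand is a Lipschitz function of a linear form with at most $p+1$ bounded features and $\ell_1$-bounded coefficients (Kakade et al., 2008).
- The summand is Lipschitz in a parameter ranging over a bounded set of bounded dimension (by chaining and bounded differences).

By a union bound, these hold for $p^{O(1)}$ fixed classes at once, with probability at least $1-\delta$. We work on this event. Minimizations in bounded dimension use a grid of mesh $\varepsilon_n$.

### C Proof of Theorem 2

In this proof $c$ and $C$ do not depend on $N$, and $M\ge N$. Write $\langle\phi\rangle=\mathbb E[\phi\,\mathbf 1\{Y_r\in I\}]$. Let $u$ be the largest value of $\xi_r$, and put $\ell^\circ=N(\Theta_r^\top Y+u)$. Define $D\ge0$ by

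$$e^{-D}=\mathbb E\big[e^{N(\xi_r-u)}\mid Y_{\setminus r},\,Y_r\in I\big].$$

Then

$$D\le-\log P(\xi_r=u\mid Y_{\setminus r},Y_r\in I)\le C\Big(1+\sum_t|Y_t|\Big),$$

where $t\neq r$ ranges over the at most $d^2$ nodes that share a $Z$-neighbor with $r$. The second inequality holds because, given all other variables, the exponent in the law of the $Z$-neighbors of $r$ obeys such a bound. Hence $\langle D\rangle\le C$ for every $N$.

By (2) with $k=Ne_r$, the expected objective is

$$\mathcal L(\theta,s)=\big\langle\ell+e^{N(\Theta_r^\top Y+\xi_r)}\psi(\ell)\big\rangle=\big\langle\ell+e^{\ell^\circ-D}\psi(\ell)\big\rangle.$$

At every feasible point, $\mathbb E\ell^2\le CN^2$, and clipping changes $\ell$ by at most $CN/M\le C$ in mean absolute value.

**Upper bound.** Take the feasible point $(\Theta_r,u)$. If no coordinate in $\partial r$ is clipped, then $\ell=\ell^\circ$. Since $\psi(t)\le e^{-t}$, this event contributes at most $1$ to the second term.

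The complementary event has probability at most $C/M^2$. On it, use the original form (3), the bound $\psi(t)\le e^{N^2}(1+|t|)$, and Cauchy–Schwarz. Its contribution is at most $C_N/M$. Choosing $M\ge C_N$ gives

$$\mathcal L(\Theta_r,u)\le\langle\ell^\circ\rangle+C.$$

**Lower bound.** Let $\tilde\ell=\max(\ell,-N^2)$. Then $\psi(\ell)\ge e^{-\tilde\ell}$ and $\mathbb E|\tilde\ell-\ell|\le\mathbb E\ell^2/N^2\le C$. Apply $t+e^{-t}\ge|t|$ with $t=\tilde\ell-\ell^\circ+D$. With $\Delta=\Theta_r-\theta$, this gives

$$\mathcal L(\theta,s)\ge\langle\ell^\circ\rangle+N\big\langle|\Delta^\top Y+u-s|\big\rangle-C.$$

Fix a node $t\ne r$. The values of $|\Delta^\top y+u-s|$ at $y$ and $y+2e_t$ sum to at least $2|\Delta_t|$. Integrate over the event that the nodes in $\{r,t\}\cup\partial t$ lie in $I$, and use both parts of Lemma 2. This gives $\langle|\Delta^\top Y+u-s|\rangle\ge c|\Delta_t|$. Consequently

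$$\mathcal L(\theta,s)-\mathcal L(\Theta_r,u)\ge cN\|\Delta\|_\infty-C.$$

**Conclusion.** Fix $N\ge(C+3)/(c\varepsilon)$, and then $M$. By the first uniform bound, the empirical objective is within $1$ of $\mathcal L$ once $n\ge C_\varepsilon\log(p/\delta)$. A point within $1$ of the empirical minimum then has excess loss at most $3$, so $\|\Delta\|_\infty\le\varepsilon$.

For a convex function on an $\ell_1$ ball with gradients bounded in $\ell_\infty$, entropic mirror descent reaches constant accuracy in $O(\log p)$ steps (Beck and Teboulle, 2003). Each step costs $O(np)$ per node. ∎

### D Estimating the field

From now on $n\ge C\log(p/\delta)$, so Theorem 2 has given us $E_Y$. Let $\theta$ be supported on $\partial r$, and put $\Delta=\Theta_r-\theta$ and $X=e^{\xi_r+\Delta^\top Y}$. Let $Q$ be a bounded box in the coordinates $\{r\}\cup\partial r$. For a polynomial $q(x)=\sum_k q_kx^k$, identity (2) gives

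$$G(\theta,q,Q):=\mathbb E[\mathbf 1_Q(Y)\,q(X)]=\sum_kq_k\,\mathbb E\Big[\mathbf 1_Q(Y-ke_r)\frac{h(Y_r-k)}{h(Y_r)}e^{-k\theta^\top Y}\Big].\tag{5}$$

The sample version $\widehat G$ of the right side has error at most $C\varepsilon_n$, uniformly over bounded $\theta$, degrees and coefficients.

**Lemma 3.** *One can estimate $\Theta$ entrywise within $C\varepsilon_n^{1/(2K)}$.*

*Proof.* Let $Q$ have all sides equal to $[1,K+2)$. Minimize $\widehat G(\theta,q^2,Q)$ over $\theta\in[-\beta,\beta]^{\partial r}$ and monic $q$ of degree $K$ with roots in $[e^{-\rho},e^\rho]$. The population value is zero when $\theta=\Theta_r$ and $q$ vanishes at the values of $e^{\xi_r}$. So the minimizer has $G\le C\varepsilon_n$.

Fix $t\in\partial r$, and let $Q'$ be the event that the nodes in $\{r\}\cup\partial r\cup\partial t$ lie in $I$. Its translates by $0,e_t,\dots,Ke_t$ are disjoint and lie in $Q$. By Lemma 2(b),

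$$G\ge c\,\mathbb E\Big[\mathbf 1_{Q'}\sum_{k=0}^Kq(Xe^{k\Delta_t})^2\Big].$$

On $Q'$, the $K+1$ arguments of $q$ are at least $c|\Delta_t|$ apart. One of them is therefore at least $c|\Delta_t|/2$ from all $K$ roots. Lemma 2(a) now gives $G\ge c|\Delta_t|^{2K}$. ∎

In the next two lemmas, $L$ is a constant on which $C$ may depend, and $S$ is any set of at most $L$ $Y$-nodes. The function $\phi$ comes from a fixed list of at most $p^L$ functions of $Y$, each bounded by $L$ and depending on at most $L$ coordinates.

**Lemma 4.** *Suppose that $\Theta$ is known within $\varepsilon'$, and $\phi$ within $\varepsilon'$ in supremum norm. For $M\ge2$, let $\mathcal B$ be the event that all $Y$-nodes in or adjacent to $S$ lie in $[-M,M]$. For all polynomials $q$ with degree and coefficients bounded by $L$, one can estimate $\mathbb E[\phi\mathbf 1_{\mathcal B}\,q(e^{\xi_S})]$ in time $O(n)$ with error at most $Ce^{CM}(\varepsilon'+\varepsilon_n)$. Also, $P(\mathcal B^c)\le Ce^{-M/B}$.*

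*Proof.* Apply (2) to $\phi\mathbf 1_{\mathcal B}$ and each monomial. By (C2), the summand on the left is bounded by $Ce^{CM}$, and is $Ce^{CM}$-Lipschitz in the entries of $\Theta$ on $E_Y$. Apply Hoeffding's inequality with the true $\Theta$ and $\phi$, and then substitute their estimates. The last claim follows from (C2) and Markov's inequality. ∎

**Lemma 5.** *Fix $\varepsilon_0>0$. If $n\ge C_{\varepsilon_0}\log(p/\delta)$ and $\phi$ is known to sufficient constant accuracy, one can estimate:*

*(a) $\mathbb E[\phi(Y)\chi(\xi_S)]$ within $\varepsilon_0$, for all $\chi$ with supremum and Lipschitz norms at most $L$;*

*(b) the set $A_S$ of values of $\xi_S$ within Hausdorff distance $\varepsilon_0$.*

*Proof.* Bernstein polynomials in $e^{\xi_S}$ approximate all such $\chi$ uniformly, with bounded degree and coefficients. Apply Lemmas 3 and 4, choosing first $M$ large and then $\varepsilon_n$ small. This proves (a).

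Each value of $\xi_S$ has probability at least $c$, by Lemma 2. Apply (a), with adjusted constants, to bump functions of radius $\varepsilon_0$ that equal one on the concentric ball of half that radius. Center them on a fine grid, and keep the centers whose estimated mean exceeds $c/2$. This proves (b). ∎

### E Proof of Theorem 3

**(i)** Use Lemmas 3 and 4, with $M$ a small multiple of $\log(1/\varepsilon_n)$. This estimates $\Theta$, and $\mathbb Ee^{k\xi_r}$ for all $k<2K$, within $C\varepsilon_n^c$.

Consider all affine functions $\xi'$ of at most $d$ coordinates of $Z$, with coefficients on a grid in $[-\beta,\beta]$. Choose the one whose moments $\widehat{\mathbb E}e^{k\xi'}$ in the $Z$ sample are closest to these estimates. Comparison with the grid point nearest to $\xi_r$ gives

$$|\mathbb Ee^{k\xi'}-\mathbb Ee^{k\xi_r}|\le C\varepsilon_n^c\qquad(k<2K).\tag{6}$$

We now use interpolation, as in moment comparisons for mixtures (Wu and Yang, 2020). Suppose that $|\xi'(z)-\xi_r(z)|>\varepsilon$ for some $z$. Together the two functions take at most $2K$ values. So between $\xi'(z)$ and $\xi_r(z)$ there is a gap of length at least $\varepsilon/(2K)$ containing none of them. Let $s$ be its midpoint.

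Interpolate the step function $\mathbf 1\{x>e^s\}$ at the exponentials of these values, in increasing order. A divided difference of positive order vanishes unless its nodes straddle the gap, in which case its denominator is at least $c\varepsilon$. By induction and Newton's formula, the interpolant has coefficients at most $(C/\varepsilon)^{2K}$. So (6) gives

$$|P(\xi'>s)-P(\xi_r>s)|\le(C/\varepsilon)^{2K}\varepsilon_n^c<\kappa$$

at the stated sample size. The two events differ at $z$, and each depends on at most $d$ coordinates. This contradicts the definition of $\kappa$.

Hence $\max_z|\xi'(z)-\xi_r(z)|\le\varepsilon$. This maximum is the $\ell_1$ distance between the coefficient vectors. The search takes time $p^dn^C$ per node.

**(ii)** Fix $E\ne E'$, which together depend on a set $T$ of at most $2d$ coordinates. Condition on the $a_j$ outside $T$, and let $\pi$ be the law of $Z_T$ when $a_T=0$. By Lemma 2, $\pi\ge c$. Up to a factor bounded above and below, $P_Z(E)-P_Z(E')$ equals

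$$q_0=\sum_{z_T}(\mathbf 1_E-\mathbf 1_{E'})(z_T)\,\pi(z_T)\prod_{j:z_j=1}t_j,\qquad t_j=e^{2a_j}.$$

Choose a monomial of maximal degree with nonzero coefficient, say $t_1\cdots t_l$, and put $q_i=\partial q_{i-1}/\partial t_i$. Then $|q_l|\ge c$. Each $q_{i-1}$ is affine in $t_i$ with slope $q_i$, and $t_i$ has bounded density. So $|q_{i-1}|<s|q_i|$ has probability at most $Cs$.

For $s\le1$, it follows that $|q_0|\ge cs^{2d}$ except with probability $Cs$. There are at most $Cp^{2d}$ pairs $E,E'$, so we take $s=c\delta p^{-2d}$. ∎

### F Proof of Theorem 4

We use a compactness principle twice. Suppose that $\Phi$ and $\Psi$ are continuous on a compact metric space, and that $\Phi(x)$ determines $\Psi(x)$. Then a sufficiently accurate estimate of $\Phi(x)$ gives $\Psi(x)$ to any prescribed accuracy, by a search over a finite net.

For each $Z$-node $j$, define the bounded weight

$$\omega_j=\mathbf 1\{Y_t\in I\text{ for all }t\in\partial j\}\,e^{-Z_jw_j^\top Y}.$$

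It cancels the interaction of $Z_j$ with $Y$. Let $T\not\ni j$ contain all $Z$-neighbors of $j$, and let $\mathcal B$ be an event determined by $Y$. Whenever the denominator is positive,

$$\frac{\mathbb E[\omega_j\mathbf 1_{\mathcal B}\mathbf 1\{Z_j=1,Z_T=z_T\}]}{\mathbb E[\omega_j\mathbf 1_{\mathcal B}\mathbf 1\{Z_j=-1,Z_T=z_T\}]}=\exp\Big(2a_j+2\sum_{k\in T}J_{jk}z_k\Big).\tag{7}$$

The list of functions $\phi$ in Lemmas 4 and 5 consists of the constant $1$ and the weights $\omega_j$ with $Z_j$ set to $\pm1$.

#### F.1 Under condition (S)

**Step 1: coarse rows.** The set $A_{\{r\}}$ is symmetric about $b_r$. By (S),

$$\sum_{u\in A_{\{r\}}}\cos\big(s(u-b_r)\big)=\prod_{j:W_{rj}\ne0}2\cos(sW_{rj}).$$

The first positive zero gives the largest $|W_{rj}|$. Dividing out its factor and repeating gives the others, which are distinct by (S).

The rows satisfying (C1) and (S) form a compact set. By Lemma 5(b), we obtain $b_r$ and the ordered magnitudes to any constant accuracy. By separation, we then know which configuration of the variables $\operatorname{sign}(W_{rj})Z_j$ produces each value of $\xi_r$.

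**Step 2: the parametric rate.** Let $x_1,\dots,x_m$ be the values of $e^{\xi_r}$. Search over $(\theta,x'_1,\dots,x'_m)$ within a small constant distance of the estimates from Lemma 3 and Step 1. Put $q(x)=\prod_i(x-x_i')$, and let $Q_0$ be the box with all sides equal to $I$. Minimize the maximum of $|\widehat G(\theta,x^lq,Q)|$ over $0\le l<m$ and

$$Q\in\{Q_0\}\cup\{Q_0+(d+1)e_t:t\in\partial r\}.$$

All the population values vanish at the truth, so at the minimizer they are $O(\varepsilon_n)$. Let $\eta=\|\Delta\|_\infty+\max_i|x_i-x'_i|$. Taylor expansion of the left side of (5) gives

$$G(\theta,x^lq,Q)=\sum_ix_i^l\,\pi_{i,Q}\big(x_i\Delta^\top y_{i,Q}+x_i-x_i'\big)+O(\eta^2).$$

Here $y_{i,Q}$ is the conditional mean of $Y$ given $Y\in Q$ and $e^{\xi_r}=x_i$, and

$$\pi_{i,Q}=P(Y\in Q,\,e^{\xi_r}=x_i)\prod_{i'\ne i}(x_i-x_{i'}).$$

By Lemma 2 and (S), $|\pi_{i,Q}|\ge c$, and the Vandermonde matrix $(x_i^l)$ has a bounded inverse. Each expression in parentheses is therefore $O(\varepsilon_n+\eta^2)$.

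If $\partial r$ is nonempty, choose $t$ with $|\Delta_t|=\|\Delta\|_\infty$. The values of $\Delta^\top y_{i,Q}$ for $Q_0$ and $Q_0+(d+1)e_t$ differ by at least $(d+1)|\Delta_t|-d\|\Delta\|_\infty=\|\Delta\|_\infty$. This bounds $\Delta$, and then $x_i-x_i'$, so that $\eta\le C(\varepsilon_n+\eta^2)$.

The search region is small, so $\eta\le C\varepsilon_n$. Finally, $b_r$ and the $|W_{rj}|$ are known linear functions of the $\log x_i$, so they too have error $O(\varepsilon_n)$.

**Step 3: assembling the columns.** For each cross edge found in Step 1, Lagrange interpolation at the $x_i'$ gives a polynomial $q_{rj}$ with bounded coefficients and

$$q_{rj}(e^{\xi_r})=\operatorname{sign}(W_{rj})Z_j+O(\varepsilon_n).\tag{8}$$

For two cross edges, the expected product of these signed variables is $\pm1$ if the edges have the same $Z$-endpoint. Otherwise its absolute value is at most $1-c$, by Lemma 2. Lemma 5 distinguishes the two cases and gives the relative signs. This yields $p_Z$, and $W$ up to the order and signs of its columns.

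**Step 4: the edges within $Z$.** We adapt the greedy argument of Bresler (2015) and Hamilton et al. (2017). Fix $j$, and let $\tilde{\mathbb E}$ denote expectation under the law reweighted by $\omega_j$. Variances and covariances in this step refer to that law. For $T\not\ni j$, put $m_T=\tilde{\mathbb E}[Z_j\mid Z_T]$. Give each $k\notin T\cup\{j\}$ the score $|\tilde{\mathbb E}[(Z_j-m_T)Z_k]|$.

Suppose that $T$ misses a neighbor $k_0$ of $j$, and let $V=\sum_{k\notin T}J_{jk}Z_k$. Given all other variables, $Z_j$ has mean $\tanh(a_j+J_j^\top Z)$. Since $\tanh$ has slope at least $c$ on $[-\rho,\rho]$,

$$\tilde{\mathbb E}[(Z_j-m_T)V]=\tilde{\mathbb E}\operatorname{Cov}(Z_j,V\mid Z_T)\ge c\,\tilde{\mathbb E}\operatorname{Var}(V\mid Z_T)\ge c\alpha^2\,\tilde{\mathbb E}\operatorname{Var}(Z_{k_0}\mid Y,Z_{\setminus k_0}).$$

The last variance is at least $c$ when the nodes in $\partial k_0$ lie in $I$. By Lemma 2, this event has reweighted probability at least $c$. So some score is at least $3\tau$, for a constant $\tau>0$ that does not depend on $T$.

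Start with $T=\emptyset$, estimate the scores within $\tau$, and add a node as long as some estimated score is at least $2\tau$. By Cauchy–Schwarz, each addition increases $\tilde{\mathbb E}m_T^2\le1$ by at least $\tau^2$. The process therefore stops with $|T|\le\tau^{-2}$, and $T$ then contains every $Z$-neighbor of $j$.

The scores can be estimated to this accuracy by (8) and Lemma 5, because $|T|$ is bounded and each configuration of $Z_T$ has reweighted probability at least $c$.

Finally, use (8) and Lemma 4 with $M=2$ to estimate the two expectations in (7) within $C\varepsilon_n$. Both are at least $c$, by Lemma 2. Taking logarithms gives $a_j$ and $J_j$ within $C\varepsilon_n$.

Steps 3 and 4 compute $O(p^2)$ sample means. With Theorem 2 and the grid searches, this gives the stated running time. ∎

#### F.2 Under condition (R)

**Step 1: the columns.** For $u$ supported on $S$, half the range of $u^\top x$ over $x\in A_S$ is

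$$H(u)=\sum_j|u^\top w_j|.$$

Lemma 5(b) estimates $H$ on bounded sets, and also $b$. For $r\ne t$,

$$2H(e_r)+2H(e_t)-H(e_r+e_t)-H(e_r-e_t)=2\sum_j\min(|W_{rj}|,|W_{tj}|),$$

which is zero or at least $2\alpha$. This identifies the set $S_r$ consisting of $r$ and the nodes that share a $Z$-neighbor with it.

Restrict $H$ to $\mathbb R^{S_r}$. Consider the hyperplanes across which its gradient jumps and whose normals have nonzero $r$th coordinate. These are exactly the $w_j^\perp$ with $W_{rj}\ne0$, because such columns are supported in $S_r$. They are distinct by (R), and the jumps are $\pm2w_j$. So $H$ determines these columns up to order and sign.

The possible submatrices with row set $S_r$, with zero columns deleted, lie in a compact set on which this argument applies. We therefore obtain the columns to any constant accuracy, with exact supports. Copies found from different $r$ can be merged, since $\|w_i\pm w_j\|_2\ge\gamma$ for $i\ne j$.

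**Step 2: isolating four configurations.** Fix $Z$-nodes $j\ne i$ and a set $T$ of at most $2d$ $Z$-nodes. Let $U$ consist of $i$, $j$, $T$, and all $Z$-nodes sharing a $Y$-neighbor with $i$ or $j$. Let $S$ be the set of $Y$-neighbors of $U$.

Consider a $Z$-node $k\notin\{i,j\}$ adjacent to $S$. The restriction of $w_k$ to $S$ is at distance at least $\min(\alpha,\gamma)$ from the span of $w_i$ and $w_j$. For $k\in U$, this follows from (R). Otherwise the restriction has a nonzero entry in a row where both $w_i$ and $w_j$ vanish.

There are boundedly many such $k$. So a random unit vector $u\in\mathbb R^S$ orthogonal to $w_i$ and $w_j$ satisfies $|u^\top w_k|\ge c$ for all of them with positive probability. Fix such a $u$, set $z_k=\operatorname{sign}(u^\top w_k)$, and let $(z_j,z_i)$ vary. If there are no such $k$, no $u$ is needed.

Each of these four configurations gives a value of $\xi_S$ at distance at least $c$ from the value of every other configuration of the $Z$-neighbors of $S$. Indeed, changing some $z_k$ lowers $u^\top\xi_S$ by at least $2c$, and (R) separates the four from one another.

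We can find signs $z_k$ with this property, for a smaller $c$, by enumeration using the estimates of Step 1. The indicators of the four configurations are then known Lipschitz functions of $\xi_S$. Lemma 5 estimates their $\omega_j$-weighted probabilities $\pi_{z_jz_i}$, each of which is at least $c$.

**Step 3: the parameters of $Z$.** Put

$$\Lambda(T)=\frac14\log\frac{\pi_{++}\pi_{--}}{\pi_{+-}\pi_{-+}}.$$

By (7), $\Lambda(T)=J_{ji}$ whenever $T$ contains the $Z$-neighbors of $j$. Estimate all these quantities within $\varepsilon_0$. Choose $T$ with $|T|\le d$ such that

$$|\widehat\Lambda(T\cup T')-\widehat\Lambda(T)|\le2\varepsilon_0\quad\text{for all }T'\text{ with }|T'|\le d.$$

The true neighborhood passes this test. Taking it as $T'$ shows that any $T$ that passes has $|\widehat\Lambda(T)-J_{ji}|\le3\varepsilon_0$.

Once $J$ and its support are known, (7) gives $a_j$. If $p_Z=1$, it gives $a_j$ directly. Take $\varepsilon_0$ to be a small multiple of $\varepsilon$. The procedure computes $O(p^{2d+2})$ sample means. ∎

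### G Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Let $\kappa_1$ be the least distance between two of the $2p_Z$ numbers $\pm\mathbb EZ_j$. By Lemma 2, $\partial\,\mathbb EZ_i/\partial a_i=\operatorname{Var}Z_i\ge c$. For $j\neq i$, the same lemma gives

$$\frac{\partial}{\partial a_i}\mathbb E(Z_i\pm Z_j)=\operatorname{Var}(Z_i)\Big(1\pm\tfrac12\big(\mathbb E[Z_j\mid Z_i=1]-\mathbb E[Z_j\mid Z_i=-1]\big)\Big)\ge c.$$

Each distance is thus below $s$ with probability at most $Cs$. So $\kappa_1\ge c\delta/p^2$ with probability at least $1-\delta$.

Run the estimator of Theorem 4(i). Estimate the mean of each recovered binary node by (8) and Lemma 4, with $M=\lambda\log(1/\varepsilon_n)$ for a small $\lambda>0$. The moment bound with $s=1/\lambda$ gives $P(\mathcal B^c)\le C_\lambda\varepsilon_n$. The total error is therefore at most $C_\lambda\varepsilon_n^{1-C\lambda}$, where $C$ does not depend on $\lambda$.

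For $\lambda$ small enough in terms of $\zeta$, this error is below $\kappa_1/4$ at the stated sample size. So is the error of the means in the $Z$ sample. Matching nearest values gives the names and signs. ∎

**Proof of Proposition 1.** Let $m=p/2$ and $t=3/(m(m-1))$. The probability that all the $a_j$ are more than $t$ apart is $(1-(m-1)t)_+^m\le e^{-3}<0.05$.

Otherwise, fix $i\ne j$ with $|a_i-a_j|\le t$, and exchange the partners of $Z_i$ and $Z_j$. This preserves $P_Z$. The coordinates of $Y$ are independent, and only two of their laws change. Each is a mixture of two fixed Poisson laws, with a weight that is bounded away from $0$ and $1$ and changes by $O(t)$.

The Kullback–Leibler divergence between the two laws of the data is therefore $O(nt^2)$. For $n\le cp^4$, Pinsker's inequality bounds their total variation distance by $0.1$. Pairing the permutation matrices by this exchange shows that the conditional probability of success is at most $0.55$. The overall probability of success is at most $0.6$. ∎
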